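\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[top=2.5cm, bottom=2.2cm, left=2.8cm, right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dc}{\dim_{\rm cyl}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tan}{Tan}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
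\title{On which sets is the mailing Gilbert problem\\ for product plans convex up to a constant?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center} Abstract \end{center}
Let $0<\sigma<1$, $q=1/(1-\sigma)$ and $X\subset\R^d$. We prove that Wolansky's convexification determines the mailing Gilbert cost of exponent $\sigma$ up to a constant factor, for all product plans with terminals in $X$, if and only if no weak tangent of $X$ contains a cylinder of Hausdorff dimension at least $q$. The same condition is necessary and sufficient for the majorizing measure bound on processes with $\|\xi(x)-\xi(y)\|_q\le|x-y|$ to be sharp up to a constant on all finite subsets of $X$. On a self-similar set of dimension $q$ with the open set condition, both gaps at resolution $\delta$ are of order $|\log\delta|^{k/q^2}$, where the integer $k$ counts the directions along which the set is ruled. We also find the exact logarithmic endpoint of Kolmogorov's continuity criterion on these sets.

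\section{Introduction}
In branched transport an edge of length $|e|$ which carries a flux $w(e)$ costs $w(e)^\sigma|e|$, with $0<\sigma<1$. The model is due to Gilbert \cite{Gil}; for its continuous theory see \cite{Xia,BCM}. In the \emph{mailing} version a plan $\pi$ prescribes how much each source sends to each target. The geometry of the terminals interacts with the exponent. Every compactly supported probability measure on $\R^d$ can be reached at finite cost if $\sigma>1-1/d$ \cite{Xia}, and the critical exponent of an individual measure is bounded in terms of its Hausdorff and Minkowski dimensions \cite{DS}.

The cost is concave in the flux, so it is natural to look for a convex substitute. One approach gives each unit of mass its own coordinate and minimizes the mass of a vector-valued current \cite{MM,BOO}. It was adapted to the mailing problem in \cite{CMMPT}, where one also finds an example, at $\sigma=0$, in which real coefficients do strictly better than networks.

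Another approach is that of Wolansky \cite{W}. He spreads the construction budget as a probability measure $\mu$, and charges each pair of terminals a power of its Wasserstein distance conditioned on $\mu$. This is a convex problem, and its value $H(\pi)$ is a lower bound for the Gilbert cost $G(\pi)$. A diffuse measure may beat every network. We ask on which sets of terminals it can do so only by a bounded factor.

This turns out to be a form of an older question on stochastic processes. Put $q=1/(1-\sigma)$, and consider the processes on a finite set $A\subset\R^d$ which satisfy Kolmogorov's condition
\begin{equation}\label{kol}
\E|\xi(x)-\xi(y)|^q\le|x-y|^q .
\end{equation}
Let $S(A)$ be the largest expected oscillation of such a process. Chaining bounds $S(A)$ by a multiple of the majorizing measure functional $M(A)$, in any metric space \cite{T,B1}. Talagrand \cite{T} gave optimal necessary and optimal sufficient conditions for boundedness in terms of measures of balls. For power moments they differ, and the bound by $M$ cannot be reversed in general. Bednorz \cite{B2} reversed it when some power greater than one of the distance is again a distance, a hypothesis which excludes all rectifiable curves. We know of no earlier characterization of the sets on which it can be reversed.

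We show that $H$ corresponds to $S$ and $G$ to $M$, and we answer both questions for an arbitrary set $X\subset\R^d$. Let $\dc X$ be the largest Hausdorff dimension of a cylinder $[0,1]\times Y$ contained in a limit of rescaled copies of $X$. By Theorem \ref{main}, the following are equivalent:
\begin{itemize}
\item $G/H$ is bounded over all product plans $f^+\otimes f^-$ with terminals in $X$;
\item $M/S$ is bounded over all finite subsets of $X$;
\item $q>\dc X$.
\end{itemize}
No regularity of $X$ is assumed. Product plans include irrigation from one source, and uniform traffic between all pairs. For $X=\R^d$ the threshold is Xia's exponent, but in general it lies below the dimension of $X$. It does so for the Sierpi\'nski carpet, although the carpet is full of rectifiable curves.

We then measure the gap in the critical case (Theorem \ref{ss}). Let $K$ be a self-similar set of dimension $q>1$ with the open set condition. Let $k$ be the largest integer such that $K$ is, near one of its points, a product with $\R^k$. For a $\delta$-net of $K$ and the uniform plan on it, $G$ and $M$ are of order $|\log\delta|$, while $H$ and $S$ are of order $|\log\delta|^{1-k/q^2}$. Moreover, a bound on the difference quotients of a process in $L^q\log^\beta L$ guarantees a continuous modification on $K$ exactly when $\beta>q-k/q$.

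The main tool is a cutoff function which is almost constant near most points of $X$ at all small scales (Lemma \ref{flat}). It is analogous to the weights which Keith and Laakso \cite{KL} build when weak tangents carry no curve family of positive modulus. In the opposite direction we average over boxes which are elongated along a cylinder (Lemma \ref{aver}).

The results have two limits. We do not treat plans which mix trips of many different lengths, other than product plans. Also, Theorem \ref{main} concerns all finite subsets of $X$ at once, and it gives no formula for $S(A)$ when $q\le\dc X$.

\section{Formulation of the problems}
Throughout, $0<\sigma<1$, $p=1/\sigma$, and $q=1/(1-\sigma)$ is the conjugate exponent. The ball $B(x,r)$ is closed, and $\cP(A)$ is the set of Borel probability measures on $A$. The constants implied by $\lesssim$ and $\approx$ may depend on $d$, $\sigma$ and the fixed ambient set, but not on plans, finite subsets or scales.

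A \emph{plan} is a finitely supported probability measure $\pi$ on $\R^d\times\R^d$. Its marginals are $f^\pm$, and their atoms are its \emph{terminals}. Let $T\subset\R^d$ be a finite tree with straight edges whose vertices include the terminals. We write $[x,y]_T$ for the path from $x$ to $y$ in $T$, and $w_\pi(e)=\pi\{(x,y):e\subset[x,y]_T\}$.

\begin{problem}[the mailing Gilbert problem]
Find $G(\pi):=\inf_T\sum_{e\in T}w_\pi(e)^\sigma|e|$.
\end{problem}

For $\mu\in\cP(\R^d)$ we define the conditional Wasserstein metric by its dual formula from \cite{W},
\[
W_p(x,y\|\mu):=\sup\Big\{\phi(x)-\phi(y):\ \phi\in C^1(\R^d),\ \int|\nabla\phi|^q\,d\mu\le1\Big\}.
\]
It is a metric, possibly with infinite values, and $W_p^p$ is convex in $\mu$.

\begin{problem}[the convexified problem]
Find $H(\pi):=\inf_\mu\big(\sum_{x,y}\pi(x,y)W_p^p(x,y\|\mu)\big)^{1/p}$.
\end{problem}

We use only this value, and none of the assertions of \cite{W} about the minimizers.

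\begin{problem}[the extremal process]
For a finite set $A\subset\R^d$, find
\[
S(A):=\sup\Big\{\E\max_{x,y\in A}\big(\xi(x)-\xi(y)\big):\ \xi\text{ is a real process on $A$ satisfying \eqref{kol}}\Big\}.
\]
\end{problem}

The majorizing measure functional is
\[
M(A):=\inf_{m\in\cP(A)}\ \max_{x\in A}\int_0^{\diam A}m(B(x,r))^{-1/q}\,dr .
\]
For irrigation from a point $o$ we write $G(o,\nu)=G(\delta_o\otimes\nu)$ and $H(o,\nu)=H(\delta_o\otimes\nu)$.

\begin{lemma}\label{red}
$H(\pi)\le G(\pi)$ for every plan. If $\pi=f^+\otimes f^-$ and $\nu=(f^++f^-)/2$, then
\[
\tfrac12\min_{o\in\supp\nu}G(o,\nu)\le G(\pi)\le2\min_{o\in\supp\nu}G(o,\nu),
\]
and the same holds for $H$. The upper bounds hold for every plan.
\end{lemma}
\begin{proof}
Following \cite{W}, give the edges of $T$ weights $c(e)>0$ with $\sum|e|c(e)=1$, and consider the metric $\rho_{T,c}(x,y)=(\sum_{e\subset[x,y]_T}|e|c(e)^{1-p})^{1/p}$. H\"older's inequality and its equality case give $G(\pi)=\inf_{T,c}\|\rho_{T,c}\|_{L^p(\pi)}$. It also gives $W_p(\cdot,\cdot\|\mu)\le\rho_{T,c}$ for $\mu=\sum c(e)\cH^1|_e$. Hence $H\le G$.

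Both costs are therefore infima of $\|\rho\|_{L^p(\pi)}$ over a family of metrics $\rho$. For each $\rho$ and $o$, the triangle inequality gives $\|\rho\|_{L^p(\pi)}\le2\|\rho(o,\cdot)\|_{L^p(\nu)}$. If $\pi$ is a product, some $o\in\supp f^+$ has $\|\rho(o,\cdot)\|_{L^p(f^-)}\le\|\rho\|_{L^p(\pi)}$. Then $\rho(o,x)\le\rho(o,y)+\rho(x,y)$ gives $\|\rho(o,\cdot)\|_{L^p(f^+)}\le2\|\rho\|_{L^p(\pi)}$.
\end{proof}

\section{Conditional Wasserstein metric and random fields}
A random field $\xi$ on $\R^d$ is \emph{admissible} if it has Lipschitz paths and satisfies \eqref{kol}. We use two standard operations.

First, for finite $A$ Whitney's extension operator has the form $f\mapsto\sum_{a\in A}\theta_af(a)$ with Lipschitz functions $\theta_a$. It increases the Lipschitz constant of a map into any Banach space by at most a factor $C(d)$ \cite{JLS}. So a process on $A$ satisfying \eqref{kol} is the restriction of $C(d)$ times an admissible field.

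Second, an admissible field may be mollified. This changes each value arbitrarily little in $L^q$, and yields $C^1$ paths with $\|\nabla\xi(z)\|_q\le d$ for all $z$. Both operations work equally in an Orlicz norm.

The next lemma is a form of Pietsch duality, which is classical in this subject (see \cite{T} and \cite[Remark 1.1]{B1}). The idea of fixing the law of the point $\omega$ goes back to Fernique; see \cite{B3}.

\begin{lemma}\label{dual}
Let $A$ be finite, $o\in A$ and $\nu\in\cP(A)$. Let $L$ be the supremum of $\E[\xi(\omega)-\xi(o)]$ over all admissible fields $\xi$ and random points $\omega$ of law $\nu$ on a common probability space. Then $H(o,\nu)\le L\le d\,H(o,\nu)$. Consequently
\[
S(A)\approx\sup_{\nu\in\cP(A)}H(o,\nu).
\]
\end{lemma}
\begin{proof}
For mollified $\xi$ and any $\mu$ of finite cost we have $\xi(\omega)-\xi(o)\le W_p(\omega,o\|\mu)\|\nabla\xi\|_{L^q(\mu)}$. H\"older's inequality and Fubini's theorem give $L\le d\,H(o,\nu)$.

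For the converse we may assume $\nu\ne\delta_o$. Let $B\supset A$ be a ball. Consider the convex set of families $\Phi=(\phi_x)_{x\in A}$ of $C^1$ functions with $\sum\nu(x)(\phi_x(x)-\phi_x(o))=1$, and put $e_\Phi=\sum\nu(x)|\nabla\phi_x|^q$. The field $(\max_Be_\Phi)^{-1/q}\phi_\omega$, composed with the projection onto $B$, is admissible. Thus $\max_Be_\Phi\ge L^{-q}$.

The integral $\int e_\Phi\,d\mu$ is convex in $\Phi$, and it is affine and continuous on the compact set $\cP(B)$. The minimax theorem \cite{Fan} gives one $\mu$ with $\int e_\Phi\,d\mu\ge L^{-q}$ for all these $\Phi$. By homogeneity,
\[
\sum_x\nu(x)\big(\phi_x(x)-\phi_x(o)\big)\le L\Big(\sum_x\nu(x)\|\nabla\phi_x\|^q_{L^q(\mu)}\Big)^{1/q}
\]
for every family. Hence $\sum\nu(x)c_xW_p(x,o\|\mu)\le L\|c\|_{L^q(\nu)}$ for all $c_x>0$, which means that $\|W_p(\cdot,o\|\mu)\|_{L^p(\nu)}\le L$.

Finally, $L\le S(A)$ is clear. The reverse estimate follows by extending a process and letting $\omega$ be a point where $\xi$, or $-\xi$, is maximal on $A$.
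\end{proof}

Dyadic cubes are half-open, and $r_Q$ denotes the diameter of $Q$. For a finite set $A$ of diameter $D>0$, a point $o\in A$ and $\nu\in\cP(A)$, put
\[
a(Q)=r_Q\,\nu(Q)^\sigma,\qquad F(\nu)=\sum_{r_Q\le D}a(Q),\qquad
\cF(o,\nu)=\{Q:\ \nu(Q)>0,\ \dist(o,Q)\ge8r_Q\}.
\]

\begin{lemma}\label{dyad}
We have
\[
G(o,\nu)\lesssim\sum_{Q\in\cF(o,\nu)}a(Q)\le F(\nu)\lesssim G(o,\nu)+D,
\]
and $M(A)\approx\max_\nu F(\nu)\approx\sup_\nu G(o,\nu)$, where $\nu$ runs over $\cP(A)$.
\end{lemma}
\begin{proof}
Join each atom $x\ne o$ to the centre of a cube of $\cF=\cF(o,\nu)$ which contains $x$ and no other atom. Continue through the centres of its ancestors in $\cF$, and go from the last one to $o$. The segment leaving the centre of $Q$ has length at most $18r_Q$ and carries the mass $\nu(Q)$. By subadditivity we get a flow of cost $\lesssim\sum_\cF a(Q)$ on a finite embedded graph. On this graph the concave cost is minimized by an extreme flow, and such a flow is supported on a tree. This proves the first inequality. The second is trivial.

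Put $I_m(x)=\int_0^Dm(B(x,r))^{-1/q}dr$, and let $Q^*$ be the closed $r_Q$-neighbourhood of $Q$. Then
\begin{equation}\label{Ibound}
\frac12\sum_{Q\ni x,\ r_Q\le D}r_Q\,\nu(Q^*)^{-1/q}\le I_\nu(x)\le\sum_{Q\ni x,\ r_Q\le D}r_Q\,\nu(Q)^{-1/q}.
\end{equation}
By H\"older's inequality, $F(\nu)\le(\sum r_Q\nu(Q)\nu(Q^*)^{-1/q})^\sigma(\sum r_Q\nu(Q^*)^\sigma)^{1/q}$. The last sum is $\lesssim F(\nu)$, so
\begin{equation}\label{FI}
F(\nu)\lesssim\int I_\nu\,d\nu .
\end{equation}
Let $u(z,x)=\nu(B(z,|z-x|))^{-1/q}$. Ordering the points of a set $E\subset\supp\nu$ by their distance from $z$, we find
\[
\sum_{x\in E}\nu(x)u(z,x)\le\int_0^{\nu(E)}t^{-1/q}dt=p\,\nu(E)^\sigma .
\]
If $|z-x|\le r$, then $B(z,|z-x|)\subset B(x,2r)$. Therefore, for every tree $T$,
\[
\tfrac12I_\nu(x)\le\int_{[o,x]_T}u(z,x)\,d\cH^1(z)+D\,u(o,x).
\]
Summing against $\nu$ and using \eqref{FI}, we get $F(\nu)\lesssim G(o,\nu)+D$. Since $\sup_\nu G(o,\nu)\ge D/2$, it follows that $\max F\approx\sup G(o,\cdot)$.

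For $m,\nu\in\cP(A)$ and $m'=(m+\nu)/2$, \eqref{FI} gives $F(\nu)\lesssim F(m')\lesssim\max_AI_{m'}\lesssim\max_AI_m$. Thus $\max F\lesssim M(A)$. Conversely, a maximizer $\nu$ of $F$ charges every point of $A$. By Lagrange's rule and homogeneity, the right side of \eqref{Ibound} then equals $F(\nu)$ for all $x\in A$. Hence $M(A)\le\max F$.
\end{proof}

\section{Relaxation on sets with thin cylinders}
Let $X\subset\R^d$ be nonempty. A \emph{weak tangent} of $X$ is a Kuratowski limit of sets $\lambda_n(\overline X-x_n)$, with arbitrary $\lambda_n>0$ and $x_n\in\R^d$. The weak tangents form a compact metrizable space $\Tan(X)$, which is invariant under translations and dilations. A \emph{cylinder} is a set $Y+[0,1]v$, where $|v|=1$ and $Y$ is a nonempty compact subset of a hyperplane orthogonal to $v$. We define
\[
\dc X:=\sup\{\dim_HC:\ C\text{ is a cylinder contained in some }Z\in\Tan(X)\},
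\]
with the value $0$ if there is no such cylinder. For $|v|=1$ let
\[
E_X(x,r,v,h)=\{z\in B(x,r):\ \dist(z+\tau v,X)\le h\ \text{ for all }\tau\in[0,r]\}.
\]
The next proof follows the compactness argument familiar from Furstenberg's microsets \cite{Fu}.

\begin{lemma}\label{thin}
Let $s>0$, and suppose that every cylinder in every weak tangent of $X$ is $\cH^s$-null. Then there are $t\in(0,s)$ and $C$ such that every set $E_X(x,r,v,h)$ with $0<h\le r$ can be covered by $C(r/h)^t$ balls of radius $h$. In particular $\dc X<s$.
\end{lemma}
\begin{proof}
Let $Z\in\Tan(X)$. The part of the compact set $E_Z(0,1,v,0)$ in a slab $\{b\le z\cdot v\le b+\frac12\}$ lies in a translate of a set $Y+[0,\frac12]v\subset Z$ with $Y$ orthogonal to $v$. So $E_Z(0,1,v,0)$ is $\cH^s$-null. Cover it by finitely many open balls whose radii satisfy $\sum\rho_i^s<\frac12$. The same balls cover $E_{Z'}(0,1,v',h)$ if $(Z',v')$ is close to $(Z,v)$ and $h$ is small.

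By compactness, finitely many such covers serve all pairs $(Z,v)$. Hence there are $\delta>0$ and $t\in(0,s)$ such that, whenever $h\le\delta r$,
\[
E_X(x,r,v,h)\subset\bigcup_iE_X(x_i,r_i,v,h),\qquad r_i\ge\delta r,\qquad\sum_ir_i^t\le r^t/2 .
\]
Iterate until all radii lie in $[h,h/\delta)$. We are left with at most $(r/h)^t$ balls, each of which is covered by a bounded number of balls of radius $h$.

A cylinder in a weak tangent lies within any given distance $h$ of a rescaled copy of $X$. Applying the estimate to its two halves, with $r=\frac12$ and the directions $\pm v$, we see that its dimension is at most $t$.
\end{proof}

\begin{lemma}[flat cutoffs]\label{flat}
Let $s>\dc X$. There are $t\in(0,s)$, $\kappa>0$ and $C$ with the following property. For every ball $B(x,r)$ there is a $2$-Lipschitz function $\phi:\R^d\to[0,r]$, equal to $r$ on $B(x,r)$ and to $0$ outside $B(x,2r)$, such that for each $0<h\le r$ the set
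\[
\big\{z\in X:\ \Lip(\phi|_{B(z,h)})>C(h/r)^\kappa\big\}
\]
can be covered by $C(r/h)^t$ balls of radius $h$.
\end{lemma}

The function $\phi$ will be a weighted distance. We lower the weight near those points of $X$ which a curve can reach only by often bending or leaving $X$, and we show that this creates no shortcut.

\begin{proof}
The estimate of Lemma \ref{thin} holds with some exponent $t_0<s$. It is invariant under rescaling, so we may assume that the ball is $B(0,1)$. Fix $t\in(t_0,s)$ and $\theta=(t-t_0)/(4d)$. Let $N\ge32$ be a large integer, and put $r_j=N^{-j}$.

\emph{Step 1: counting chains.} A \emph{link} of generation $j$ is an oriented segment of length between $r_j$ and $3r_j$. A \emph{chain} is a sequence of links $I_0,\dots,I_n$ of generations $0,\dots,n$, with initial points $a_j$ and unit directions $v_j$, such that $|a_0|\le1$ and $|a_{j+1}-a_j|\le3r_j$. The step from $I_j$ to $I_{j+1}$ is \emph{tame} if
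\begin{equation}\label{tame}
|v_{j+1}-v_j|\le1/N,\qquad\dist(a_{j+1},I_j)\le4r_{j+1},\qquad\max_{z\in I_j}\dist(z,X)\le11r_{j+1},
\end{equation}
and \emph{wild} otherwise. Let $\Sigma_n$ be the set of points $a_n$ of chains with at most $\theta n$ wild steps.

Fix a maximal $1/N$-separated subset of the unit sphere. The \emph{type} of $I_j$ consists of the cube of the grid of mesh $r_j$ which contains $a_j$, and of a nearest point $\bar v_j$ to $v_j$ in this subset. In the following count $C$ does not depend on $N$.

Given the type of $I_j$, there are at most $CN^{2d}$ types of $I_{j+1}$. After a tame step there are at most $C$ choices of $\bar v_{j+1}$. Moreover, by \eqref{tame}, one of the two segments $a_{j+1}\pm[0,r_j/2]\bar v_j$ stays within $16r_{j+1}$ of $X$. So $a_{j+1}$ lies in one of at most $C$ sets $E_X(x',r_j/2,\pm\bar v_j,16r_{j+1})$ determined by the type of $I_j$. By Lemma \ref{thin}, a tame step leads to at most $CN^{t_0}$ types.

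There are at most $2^n$ ways to place the wild steps. Hence $\Sigma_n$ meets at most
\begin{equation}\label{count}
CN^d(2C)^nN^{(t_0+2d\theta)n}\le CN^d\,r_n^{-t}
\end{equation}
grid cubes of side $r_n$, provided $N$ is large. We fix such an $N$.

\emph{Step 2: the weight.} Let $\eta=N^{-3}/6$ and $e^\eps=1+\eta$. Put
\[
\Omega_n=\{z:\ \dist(z,X)\le r_n,\ \dist(z,\Sigma_n)>3r_n\}.
\]
Fix an integer $J$. Let $g(z)$ be the minimum of $1$ and of the numbers $e^{-\eps\theta n}$ with $n\le J$ and $z\in\Omega_n$. We show in Step 3 that
\begin{equation}\label{cross}
\int_\gamma g\ge\tfrac12\quad\text{for every rectifiable curve $\gamma$ from $B(0,1)$ to $\{|z|\ge2\}$.}
\end{equation}
Granting this, let $\phi_J(z)=\min(1,2\inf_\gamma\int_\gamma g)$, where $\gamma$ runs over the curves from $z$ to $\{|z|\ge2\}$. This is a $2$-Lipschitz function with the required values. Its Lipschitz constant on any ball contained in $\Omega_n$, $n\le J$, is at most $2e^{-\eps\theta n}=2r_n^\kappa$, where $\kappa=\eps\theta/\log N$. Let $\phi$ be a uniform limit of a subsequence as $J\to\infty$.

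Suppose $r_{n+1}<h\le r_n$. If $z\in X$ and $\dist(z,\Sigma_n)>4r_n$, then $B(z,h)\subset\Omega_n$. By \eqref{count} the other points of $X$ are covered by $\lesssim h^{-t}$ balls of radius $h$. This is the assertion.

\emph{Step 3: proof of \eqref{cross}.} An \emph{arc} of generation $j$ is a subarc of $\gamma$ whose chord $I=[a,b]$ is a link of generation $j$, and which is contained in $B(a,3r_j)$. It is \emph{free} if $\dist(a,X)>4r_j$. We build a finite tree of arcs. Its root is the initial part of $\gamma$, up to the first point at distance $1$ from the start. Free arcs and arcs of generation $J$ are leaves.

Any other arc, with chord $I=[a,b]$ of generation $j$, is divided as follows. Put $r'=r_{j+1}$ and start at $a$. While the current point is farther than $2r'$ from $b$, advance to the first point at distance $r'$ from it; the piece traversed is a child. This stops at a point $c$ with $r'<|c-b|\le2r'$. The last child is the rest of the arc, cut at its first point at distance $3r'$ from $c$ if there is one. The children are non-overlapping arcs of generation $j+1$. Their chords have total length at least $|I|$, and at least $|I|+r'$ if a cut was made.

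The chords of an arc and of its ancestors form a chain. If this chain has $w$ wild steps, the \emph{value} of the arc is $|I|e^{-\eps w}$, doubled if the arc is free. We claim that the total value of the children is at least the value of their parent.

This is clear if the lengths of the children's chords, with the free ones counted twice, add up to at least $(1+\eta)|I|$. Suppose they do not. Since $r'\ge\eta|I|$, no child is free and no cut was made. So the chords form a polygon from $a$ to $b$ of length less than $(1+\eta)|I|$. If $v$ is the direction of $I$ and $v'$ is that of a child, then
\[
\tfrac12r'|v'-v|^2=r'(1-v'\cdot v)<\eta|I|\le3\eta Nr',
\]
so $|v'-v|<1/N$. The polygon therefore projects monotonically onto $I$, and the projection moves points by at most $(1+\eta)|I|/N\le4r'$. Since no child is free, the polygon stays within $7r'$ of $X$. Thus \eqref{tame} holds for every child, $w$ does not increase, and the claim follows.

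The leaves consequently have total value at least $1$. Let $z$ lie on a leaf of generation $j$ whose chain has $w$ wild steps, and let $z\in\Omega_n$ with $n\le J$. Then $n\le j$, because a free leaf stays farther than $r_j$ from $X$. As $|z-a_n|\le3r_n$, we have $a_n\notin\Sigma_n$, and so $w>\theta n$. Hence $g\ge e^{-\eps w}$ on the leaf, and the integral of $g$ over the leaf is at least half its value. This proves \eqref{cross}.
\end{proof}

Keep $s>\dc X$. For each dyadic cube $Q$ which meets $X$ choose $x_Q\in Q\cap X$, and let $\phi_Q$ be the flat cutoff of $B(x_Q,r_Q)$. Thus $\phi_Q=r_Q$ on $Q$. For two such cubes write $R\prec Q$ if
\[
r_R<r_Q\quad\text{and}\quad\Lip(\phi_Q|_{B(x_R,3r_R)})>C_1(r_R/r_Q)^\kappa .
\]
We fix $C_1$ so large that Lemma \ref{flat} gives
\begin{equation}\label{few}
\#\{R\prec Q:\ r_R=2^{-l}r_Q\}\lesssim2^{lt}\qquad(l\ge1).
\end{equation}
Note also that $R\prec Q$ implies $R\subset B(x_Q,4r_Q)$.

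\begin{lemma}\label{select}
Let $\cF$ be a family of dyadic cubes meeting $X$, with summable weights $b(Q)\ge0$ such that
\[
\sum_{Q\in\cF}\ \sum_{R\in\cF,\ R\prec Q}b(R)\le C_2\sum_{Q\in\cF}b(Q),\qquad C_2\ge1.
\]
Then there is a finite subfamily $\cS$ which carries at least a third of the total weight and satisfies
\[
\sum_{Q\in\cS}|\phi_Q(y)-\phi_Q(y')|\lesssim C_2|y-y'|\quad\text{for all }y,y'.
\]
\end{lemma}
\begin{proof}
By Markov's inequality, at least half of the weight is carried by cubes $R$ such that $R\prec Q$ for at most $2C_2$ cubes $Q\in\cF$. Choose $\cS$ among them.

Let $z$ be a point where all $\phi_Q$, $Q\in\cS$, are differentiable. Only cubes with $z\in B(x_Q,2r_Q)$ contribute to $\sum_\cS|\nabla\phi_Q(z)|$, and there are boundedly many of these in each generation. Let $R$ be a smallest one. With at most $2C_2$ exceptions, each larger one contributes at most $C_1(r_R/r_Q)^\kappa$. So the sum is $\lesssim C_2$. Hence every signed sum $\sum_\cS\pm\phi_Q$ has Lipschitz constant $\lesssim C_2$.
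\end{proof}

\begin{proposition}\label{nogap}
If $q>\dc X$, then $G(o,\nu)\lesssim H(o,\nu)$ for all $o\in X$ and all finitely supported $\nu\in\cP(X)$.
\end{proposition}
\begin{proof}
Take $s=q$ and $\cF=\cF(o,\nu)$. By \eqref{few} and H\"older's inequality, for $Q\in\cF$,
\[
\sum_{R\prec Q}a(R)\lesssim\sum_{l\ge1}2^{-l}r_Q\,2^{lt/q}\,\nu(B(x_Q,4r_Q))^\sigma\lesssim r_Q\,\nu(B(x_Q,4r_Q))^\sigma .
\]
This ball is at distance at least $4r_Q$ from $o$. So the cubes $Q'$ of diameter $r_Q/4$ which meet it and have positive mass belong to $\cF$. The right side is at most $4\sum a(Q')$, and each $Q'$ arises from boundedly many $Q$. Thus Lemma \ref{select} applies with $b=a$ and $C_2\lesssim1$.

Let $\omega$ have law $\nu$, and put
\[
\xi=\sum_{Q\in\cS}\mathbf 1_{\{\omega\in Q\}}\,\nu(Q)^{-1/q}\,\phi_Q .
\]
By Minkowski's inequality, a fixed multiple of $\xi$ is admissible. Moreover $\xi(o)=0$ and $\E\,\xi(\omega)=\sum_\cS a(Q)$. Lemmas \ref{dual} and \ref{dyad} finish the proof.
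\end{proof}

\section{Relaxation on cylinders}
Along a cylinder one measure can conduct at all scales at once. Only the connections across the cylinder have to be paid for at each scale, and they become cheaper when a long stretch of the cylinder shares them. We now make this quantitative.

Fix an integer $0\le k\le q$, put $s=q-k$, and fix a constant $C_0$. Let $Y\subset\R^{d-k}$ be a compact set with a measure $P$ and nested Borel partitions $\cQ_0,\cQ_1,\dots$ such that
\begin{equation}\label{part}
P(Y)\le C_0,\qquad\diam Q\le C_02^{-j},\qquad P(Q)\ge2^{-js}\qquad(Q\in\cQ_j).
\end{equation}
In particular $\#\cQ_j\le C_02^{js}$. Let $h_0=1$ and $h_j\in\{h_{j-1},h_{j-1}/2\}$. A \emph{box of level $j$} is a set $I\times Q$, where $I\subset[0,1)^k$ is a dyadic cube of side $h_j$ and $Q\in\cQ_j$. Let $\mu$ be the product of Lebesgue measure on $[0,1)^k$ and $P$. We write $\xi_j(x)$ for the $\mu$-average of $\xi$ over the box of level $j$ containing $x$.

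\begin{lemma}\label{aver}
Let $J$ be a finite interval of positive integers and $\Lambda\ge1$, with $C_0^{-1}\le2^jh_j/\Lambda\le C_0$ for $j\in J$. Let $\xi$ be a random $C^1$ function with $|\nabla\xi|\le g+\Theta$, where $\Theta\ge0$ is a constant and $g\ge0$ is a measurable random field with $\|g(z)\|_q\le\gamma$ for all $z$. Then every random point $\omega$ of $[0,1)^k\times Y$ satisfies
\[
\E\sum_{j\in J}|\xi_j(\omega)-\xi_{j-1}(\omega)|\lesssim\gamma\,\Lambda^{-k/q}\big(\Gamma+\Lambda\Gamma^\sigma\big)+\Theta\Lambda2^{-\min J}
\]
with $\Gamma=\#J$. If the law $\lambda$ of the $Y$-component of $\omega$ satisfies $\lambda\le P$, this also holds with
\[
\Gamma=\Gamma_J(\lambda):=\sum_{j\in J}2^{-js/q}\sum_{Q\in\cQ_j}\lambda(Q)^\sigma .
\]
The implied constant depends only on $d$, $\sigma$ and $C_0$.
\end{lemma}
\begin{proof}
H\"older's inequality gives $\Gamma_J(\lambda)\lesssim\#J$. Let $I_j\times Q_j$ be the box of level $j$ containing $\omega$. We pass from $I_{j-1}\times Q_{j-1}$ to $I_j\times Q_j$ through $B_j=I_{j-1}\times Q_j$.

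For a fixed value $I\times Q$ of $B_j$, the first move changes the average by $\lesssim2^{-j}(\Theta+g_{I,Q})$. Here $g_{I,Q}$ is an average of $g$ over segments from $(u,y)$ to $(u,y')$, so $\|g_{I,Q}\|_q\le\gamma$. Two applications of H\"older's inequality give
\[
\E\sum_{I,Q}g_{I,Q}\mathbf 1_{\{\omega\in I\times Q\}}\le\gamma\sum_{I,Q}\PP(\omega\in I\times Q)^\sigma\le\gamma\,h_{j-1}^{-k/q}\sum_{Q\in\cQ_j}\lambda(Q)^\sigma .
\]
The first moves therefore contribute $\lesssim\gamma\Lambda^{-k/q}\Gamma_J(\lambda)+\Theta2^{-\min J}$.

The second move is void unless $k\ge1$ and $h_j=h_{j-1}/2$. Let $J'$ be the set of these $j\in J$. By the $L^1$ Poincar\'e inequality on $I_{j-1}$, the second moves change the average by a total of
\[
\lesssim\Theta\Lambda2^{-\min J}+\int gU\,d\mu,\qquad\text{where}\quad U=\sum_{j\in J'}\frac{h_j}{\mu(B_j)}\mathbf 1_{B_j}.
\]
The sets $B_j$, $j\in J'$, are nested, and the measure at least halves from one to the next. For any sequence $(B'_i)$ with these properties and any $c_i\ge0$, Young's inequality gives
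\[
\Big\|\sum_ic_i\mathbf 1_{B'_i}\Big\|_{L^p(\mu)}^p\le\sum_i\Big(\sum_{l\le i}2^{-(i-l)/p}c_l\,\mu(B'_l)^{1/p}\Big)^p\lesssim\sum_lc_l^p\,\mu(B'_l).
\]
Since $p-k(p-1)=s(p-1)$, we obtain
\[
\|U\|^p_{L^p(\mu)}\lesssim\Lambda^{s(p-1)}\sum_{j\in J}\Big(\frac{2^{-js}}{P(Q_j)}\Big)^{p-1}.
\]
Each term of the sum is at most $1$. If $\lambda\le P$ it is also at most $(2^{-js}/\lambda(Q_j))^{1/q}$, because $p-1\ge1/q$. In both cases $\E\|U\|_{L^p(\mu)}^p\lesssim\Lambda^{s(p-1)}\Gamma$. H\"older's inequality for $\PP\otimes\mu$ now gives $\E\int gU\,d\mu\lesssim\gamma\Lambda^{s/q}\Gamma^\sigma$, and $s/q=1-k/q$.
\end{proof}

In the rest of this section $k=1$, so $s=q-1$ and $s/q=\sigma$. Let $\ell(Q)$ be the side of a dyadic cube. For a finitely supported measure $\lambda$ on $\R^{d-1}$ put
\[
\Gamma(\lambda)=\sum_{\ell(Q)\le1}\big(\ell(Q)\lambda(Q)\big)^\sigma .
\]
The second case of the next proof adapts an argument of Joyce and Preiss \cite{JP}.

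\begin{lemma}\label{pack}
Let $Y\subset\R^{d-1}$ be compact with $\cH^s(Y)>0$. There is a constant $C_0$ such that for each $n$ one can find a finite set $Y_n\subset Y$ and a measure $P$ on $Y_n$ with the following properties: $P(Y_n)\le C_0$; $P(Q)\ge\ell(Q)^s$ for every dyadic cube of side at most $1$ which meets $Y_n$; and $\max_{\lambda\in\cP(Y_n)}\Gamma(\lambda)\ge n/C_0$.
\end{lemma}
\begin{proof}
Frostman's lemma \cite{Mat} gives $P_0\in\cP(Y)$ with $P_0(Q)\lesssim\ell(Q)^s$. Call a dyadic cube of side at most $1$ \emph{charged} if $P_0(Q)>0$. The \emph{content} of a family of cubes is the supremum of $\sum\ell(R)^s$ over its disjoint subfamilies. We shall use that
\begin{equation}\label{peak}
\lambda(Q)\lesssim\ell(Q)^s\quad\text{implies}\quad(\ell(Q)\lambda(Q))^\sigma\gtrsim\lambda(Q).
\end{equation}

\emph{Case 1: the charged subcubes of some charged cube $Q_0$ have finite content.} Form $Y_n$ by taking one point of $Y$ in each charged cube $R$ lying $n$ generations below $Q_0$. Let $\lambda$ give this point the mass $P_0(R)/P_0(Q_0)$. By \eqref{peak}, $\Gamma(\lambda)\gtrsim n$.

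To construct $P$, start from zero. Go through the cubes which meet $Y_n$, from the generation of the cubes $R$ up to side $1$. Whenever $P(Q)<\ell(Q)^s$, add mass at a point of $Q\cap Y_n$ until equality holds. The total mass is the sum of $\ell(Q)^s$ over the maximal cubes where mass was added. So it is at most the larger of $1$ and the above content.

\emph{Case 2: the charged subcubes of every charged cube have infinite content.} Given a charged cube $Q$, choose a charged cube $Q'\subsetneq Q$ with $\ell(Q')^s\le\ell(Q)^s/n$. List the charged subcubes of $Q'$ by nonincreasing size, and take the shortest initial segment of content at least $\ell(Q)^s$. Let $\cA(Q)$ be a disjoint subfamily which attains the content of this segment. Then
\[
\sum_{R\in\cA(Q)}\ell(R)^s\le(1+1/n)\,\ell(Q)^s,\qquad\sum_{R\in\cA(Q),\ R\subset Q''}\ell(R)^s\ge\ell(Q'')^s
\]
for every dyadic $Q''\subset Q$ which contains a member of $\cA(Q)$. The second inequality follows from maximality if $Q''\subset Q'$, and from the choice of the segment otherwise.

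Start from a charged unit cube, and in each of $n$ rounds replace every current cube $Q$ by $\cA(Q)$. For each final cube $R$, put the mass $\ell(R)^s$ at a point of $Y\cap R$. This defines $Y_n$ and $P$. The lower bounds on $P$ hold, $1\le P(Y_n)\le e$, and $P(R)\le e\,\ell(R)^s$ for the cubes of every round. By \eqref{peak}, each round contributes $\gtrsim1$ to $\Gamma(P/P(Y_n))$.
\end{proof}

\begin{proposition}\label{gap}
If $q\le\dc X$, then $M(A)/S(A)$ is unbounded over the finite sets $A\subset X$.
\end{proposition}
\begin{proof}
By Lemma \ref{thin}, some weak tangent contains a cylinder of positive $\cH^q$ measure. In suitable coordinates it is $[0,1]\times Y$, and then $\cH^{q-1}(Y)>0$. Its finite subsets are limits of finite subsets of rescaled copies of $X$. The functionals $M$ and $S$ are homogeneous of degree one, and they change by at most a factor $2$ under a $2$-bi-Lipschitz bijection. So it suffices to find the sets $A$ in $[0,1]\times Y$.

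Take $Y_n$ and $P$ from Lemma \ref{pack}, with $n$ large, and let $\Gamma^*=\max_{\cP(Y_n)}\Gamma$. Put $A=(2^{-N}\mathbb Z\cap[0,1))\times Y_n$. Let $\nu$ be the product of the uniform measure and a maximizer of $\Gamma$. The cubes of side $2^{-j}$, for $j\le N$, contribute to $\sum a(Q)$ exactly $\sqrt d$ times the $j$-th term of $\Gamma^*$. Each such term is $\lesssim1$, and $F(\nu)$ omits only a bounded number of the first generations. So Lemma \ref{dyad} gives $M(A)\gtrsim\Gamma^*$ if $N$ is large.

Now let $\xi$ be a mollified admissible field, $o\in A$, and $\omega$ a random point of $A$ whose $Y$-component has law $\lambda$. Choose an integer $b\ge0$ with $\Lambda=2^b\approx(\Gamma^*)^{1/q}$. Apply Lemma \ref{aver} to the dyadic partitions of $Y_n$, the measure $P+\lambda$, the sides $h_j=\min(1,\Lambda2^{-j})$, $\Theta=0$ and $J=(b,j']$. Letting $j'\to\infty$, we get
\[
\E|\xi(\omega)-\xi_b(\omega)|\lesssim\Lambda^{-1/q}\Gamma^* .
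\]
There are $\lesssim\Lambda^s$ boxes of level $b$, so $\E|\xi_b(\omega)-\xi(o)|\lesssim\Lambda^{s/q}\lesssim\Lambda^{-1/q}\Gamma^*$. By Lemma \ref{dual}, $S(A)\lesssim(\Gamma^*)^{1-1/q^2}$. Hence $M(A)/S(A)\gtrsim n^{1/q^2}$.
\end{proof}

We can now answer the question of the title.

\begin{tcolorbox}
\begin{theorem}\label{main}
Let $X\subset\R^d$ be nonempty, $0<\sigma<1$ and $q=1/(1-\sigma)$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $C$ such that $H(\pi)\le G(\pi)\le C\,H(\pi)$ for every product plan $\pi=f^+\otimes f^-$ with terminals in $X$.
\item[(ii)] There is $C$ such that $M(A)\le C\,S(A)$ for every finite $A\subset X$.
\item[(iii)] $q>\dc X$.
\item[(iv)] No weak tangent of $X$ contains a cylinder of Hausdorff dimension at least $q$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}
\begin{proof}
Proposition \ref{nogap} and Lemma \ref{red} show that (iii) implies (i). Lemmas \ref{dual} and \ref{dyad} show that (i) implies (ii). Proposition \ref{gap} shows that (ii) implies (iii). Lemma \ref{thin} shows that (iii) and (iv) are equivalent.
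\end{proof}

\begin{corollary}
Let $X\subset\R^d$ be compact and $q>\max(1,\dc X)$. Every process on $X$ satisfying \eqref{kol} has a modification with bounded paths if and only if there is $m\in\cP(X)$ with
\[
\sup_{x\in X}\int_0^{\diam X}m(B(x,r))^{-1/q}\,dr<\infty .
\]
\end{corollary}
\begin{proof}
Sufficiency holds in every metric space \cite[Theorem 1.1]{B1}. Suppose that there is no such $m$. Then $M$ is unbounded on the finite subsets of $X$. Indeed, otherwise we could take nearly optimal measures on increasing finite sets with dense union, and by Fatou's lemma a weak limit would serve as $m$.

By Theorem \ref{main} there are finite sets $A_n\subset X$ and processes $\xi^n$ on them, satisfying \eqref{kol}, whose oscillations $O_n$ have $\|O_n\|_q\ge4^n$. Weight the probability by $O_n^q/\E O_n^q$ and multiply $\xi^n$ by $\|O_n\|_q/O_n$. This preserves \eqref{kol} and makes the oscillation at least $4^n$ almost surely. Extend $\xi^n$ to $\R^d$ and subtract its value at the origin.

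With independent random signs $\eps_n$ and a small constant $c$, the process $c\sum\eps_n2^{-n}\xi^n$ satisfies \eqref{kol}. By symmetry in $\eps_n$, its oscillation on $A_n$ is at least $c2^n$ with probability at least $\frac12$. So it is unbounded on $\bigcup A_n$ with probability at least $\frac12$.
\end{proof}

\begin{remark}
Condition (iii) also gives $G(\pi)\le C_cH(\pi)$ for every plan, product or not, whose trips all have length at least $cD$, where $D$ is the diameter of the set of terminals. Indeed, run the proof of Proposition \ref{nogap} for $f^+$, with $(\omega,\omega')$ of law $\pi$, and delete from $\cS$ the cubes with $r_Q\ge cD/3$. Their weight is at most $C_cD$, and $cD\le H(\pi)$. After the deletion $\xi(\omega')=0$, so $\E\,\xi(\omega)\lesssim H(\pi)$ as in Lemma \ref{dual}. Do the same for $f^-$, and use Lemmas \ref{red} and \ref{dyad}.
\end{remark}

\section{The gap on self-similar sets}
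Let $K\subset\R^d$ be the attractor of finitely many contracting similarities which satisfy the open set condition. We assume that $q=\dim_HK>1$, and take $\sigma=1-1/q$. A \emph{piece} of $K$ is its image under a composition $S_w$ of these maps. We use two classical facts. The measure $\cH^q|_K$ is Ahlfors regular: $\cH^q(K\cap B(x,r))\approx r^q$ for $x\in K$ and $r\le\diam K$ \cite{Hut}. Also, the open set $O$ can be chosen to meet $K$ \cite{Sch}, and it satisfies
\begin{equation}\label{sosc}
K\cap S_w(O)=S_w(K\cap O)\quad\text{for all }w.
\end{equation}

We say that $K$ is \emph{ruled} by a linear subspace $V$ if there are open balls $U_1\subset V$ and $U_2\subset V^\perp$ such that $K\cap(U_1\times U_2)=U_1\times Y'$ for a nonempty set $Y'$. The zero subspace always qualifies. Let $k$ be the largest dimension of such a subspace, and put
\[
s=q-k,\qquad\alpha=1-k/q^2 .
\]

\begin{lemma}\label{struct}
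We have $s\ge0$, and there is a compact Ahlfors $s$-regular set $Y\subset\R^{d-k}$ such that $(0,1)^k\times Y$ contains a similar copy of $K$, and $K$ contains a similar copy of $[0,1]^k\times Y$. If $s=0$, then $Y$ is a point. If $s>0$, then $\dc Y<s$.
\end{lemma}
\begin{proof}
On $U_1\times U_2$ the measure $\cH^q|_K$ is invariant under translations along $V$. So it is the product of Lebesgue measure and a finite measure $P$. Choose a closed cube $I\subset U_1$ and a piece contained in $(\operatorname{int}I)\times U_2$. Let $Y$ be the projection of this piece on $V^\perp$. Then $I\times Y\subset K$.

Let $y\in Y$ and let $r$ be small. Regularity of $K$ gives $r^kP(B(y,r))\lesssim r^q$. The set $Y\cap B(y,r)$ contains the projection of a piece of diameter $\approx r$, so $r^kP(Y\cap B(y,r))\gtrsim r^q$. Thus $s\ge0$ and $Y$ is $s$-regular. If $s=0$, then $Y$ is finite, and we pass to a smaller piece. After rescaling, only the last assertion remains.

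Suppose that $\dc Y\ge s>0$. By Lemma \ref{thin}, a weak tangent of $Y$ contains a cylinder $C$ with $\cH^s(C)>0$. The dilation factors which produce it are bounded below, as $Y$ is bounded. The same factors produce a weak tangent $Z$ of $K$ which contains $W=I'\times C$ for a $k$-dimensional cube $I'$. The set $Z$ is $q$-regular at small scales, and $\cH^q(W)>0$ by Frostman's lemma.

The set $W$ is the product of a $(k+1)$-dimensional rectangle and a compact set. Its part over the interior of the rectangle has positive measure, since finitely many translates of that part cover $W$. Choose there a density point of $W$ for $\cH^q|_Z$. By regularity, a blow-up $Z'$ of $Z$ at this point is also a blow-up of $W$. So $Z'$ is nonempty and invariant under a $(k+1)$-dimensional subspace.

Now $Z'$ is itself a limit of sets $K_n=\lambda_n(K-x_n)$, and $\lambda_n\to\infty$ because $Z'$ is unbounded. Choose pieces of $K_n$ of diameter $\approx1$ near a fixed point of $Z'$. By \eqref{sosc} we get a precompact sequence of similarities $\Phi_n$ with $\Phi_n(K_n)\cap O=K\cap O$. In the limit, $K$ coincides in $O$ with a similar copy of $Z'$. So $K$ is ruled by a subspace of dimension $k+1$, a contradiction.
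\end{proof}

Let $P$ be an Ahlfors regular probability measure on $Y$. Let $\omega=(u_\omega,y_\omega)$ be distributed on $[0,1]^k\times Y$ according to the product of Lebesgue measure and $P$.

\begin{lemma}\label{test}
For each $n\ge1$ there is a random field $\zeta_n$ on $\R^d$, determined by $\omega$, such that for all $z,z'$
\begin{gather*}
\|\zeta_n(z)-\zeta_n(z')\|_q\lesssim|z-z'|,\qquad\Lip\zeta_n\lesssim4^n,\qquad\PP(\zeta_n(z)\ne0)\lesssim n2^{-n},\\
0\le\zeta_n\lesssim n^\alpha,\qquad\E\,\zeta_n(\omega)\gtrsim n^\alpha .
\end{gather*}
\end{lemma}
\begin{proof}
Suppose first that $s>0$, and use the flat cutoffs of the set $Y\subset\R^{d-k}$. Let $\cF$ consist of the dyadic cubes of side $2^{-j}$, $n\le j<2n$, which meet $Y$. By \eqref{few} and regularity,
\[
\sum_{Q\in\cF}\sum_{R\prec Q}P(R)\lesssim\sum_{Q\in\cF}r_Q^s\lesssim n=\sum_{Q\in\cF}P(Q).
\]
Let $\cS$ be the subfamily given by Lemma \ref{select}. Put $\psi_j=2^j\phi_Q$ if the cube $Q$ of side $2^{-j}$ containing $y_\omega$ belongs to $\cS$, and $\psi_j=0$ otherwise. If $s=0$, put $\psi_j\equiv1$. With $\Lambda=n^{1/q}$, define
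\[
\zeta_n(u,y)=\Lambda^{-k/q}\sum_{n\le j<2n}\Big(1-\frac{2^j|u-u_\omega|}{\Lambda}\Big)_+\psi_j(y).
\]
The bounds on $\zeta_n$, $\Lip\zeta_n$ and $\E\,\zeta_n(\omega)$ are immediate. For fixed $(u,y)$, the event
\[
E_j=\{|u-u_\omega|\le\Lambda2^{-j},\ \psi_j(y)\ne0\}
\]
has probability $\lesssim\Lambda^k2^{-jq}$. This gives the bound on $\PP(\zeta_n(z)\ne0)$.

When $y$ is changed to $y'$, the term of a cube $Q\in\cS$ of side $2^{-j}$ changes by at most $\Lambda^{-k/q}2^j|\phi_Q(y)-\phi_Q(y')|$. It does so only on an event of probability $\lesssim\Lambda^k2^{-jq}$. By Minkowski's inequality and Lemma \ref{select}, the increment has $L^q$ norm $\lesssim|y-y'|$.

The slope in $u$ at the point $(u,y)$ is $\lesssim\Lambda^{-1-k/q}\sum_j2^j\mathbf 1_{E_j}$. Since $(\sum2^j\mathbf 1_{E_j})^q\le2^q\sum2^{jq}\mathbf 1_{E_j}$, its $L^q$ norm is $\lesssim n^{1/q}/\Lambda=1$. Integration along a segment bounds the increments in $u$.
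\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{ss}
Let $K\subset\R^d$ be a self-similar set with the open set condition, of dimension $q>1$. Let $k$ be the largest dimension of a subspace by which $K$ is ruled, and let $\sigma=1-1/q$.
\begin{enumerate}
\item[(a)] Let $A_\delta$ be a maximal $\delta$-separated subset of $K$, and let $\pi_\delta$ be the uniform plan on $A_\delta\times A_\delta$. For all small $\delta$,
\[
G(\pi_\delta)\approx M(A_\delta)\approx|\log\delta|,\qquad H(\pi_\delta)\approx S(A_\delta)\approx|\log\delta|^{1-k/q^2}.
\]
\item[(b)] Let $\beta\ge0$ and $\Psi(t)=t^q\log^\beta(e+t)$. Consider the processes on $K$ with
\[
\E\,\Psi\Big(\frac{|\xi(x)-\xi(y)|}{|x-y|}\Big)\le1\qquad(x\ne y).
\]
If $\beta>q-k/q$, each of them has a continuous modification. If $\beta\le q-k/q$, one of them has no modification with bounded paths.
\end{enumerate}
\end{theorem}
\end{tcolorbox}
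\begin{proof}
The function $\Psi$ is convex and $\Psi(2t)\lesssim\Psi(t)$; in part (b) the constants may depend on $\beta$. The assertions are thus invariant under similarities. By Lemma \ref{struct} we may assume $K\subset[0,1)^k\times Y$ for the upper bounds, and $K\supset[0,1]^k\times Y$ for the lower bounds. Let $\nu_\delta$ be the uniform measure on $A_\delta$, and let $o\in A_\delta$ be arbitrary. Note that $\#A_\delta\approx\delta^{-q}$.

\emph{The Gilbert cost.} For any $\nu\in\cP(A_\delta)$, the cubes of diameter $r$ contribute $\lesssim\min(1,r/\delta)$ to $F(\nu)$, by H\"older's inequality. For $\nu_\delta$ and $r_Q\ge\delta$ we have $\nu_\delta(Q)\lesssim r_Q^q$, so $a(Q)\gtrsim\nu_\delta(Q)$. Hence $F(\nu_\delta)\approx\max F\approx|\log\delta|$. Lemmas \ref{dyad} and \ref{red} give the first half of (a).

\emph{Upper bounds.} The regular set $Y$ has nested Borel partitions into cells of diameter $\lesssim2^{-j}$, each of which contains a ball of $Y$ of radius $\approx2^{-j}$ \cite{HK}. So \eqref{part} holds for a multiple of $P$. Let $h_j$ be the largest power of $2$ not exceeding $(1+j)^{1/q}2^{-j}$. Then $h_0=1$ and $h_j\in\{h_{j-1},h_{j-1}/2\}$. Apply Lemma \ref{aver} with $J=[n,2n)$, $\Lambda=n^{1/q}$, and with $\omega$ a maximizing point. For every finite $A\subset K$ we obtain
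\begin{equation}\label{block}
\E\max_A|\xi_{2n-1}-\xi_{n-1}|\lesssim\gamma\,n^\alpha+\Theta\,n2^{-n}.
\end{equation}

For (a), let $\xi$ be a mollified admissible field and $\Theta=0$. Choose a power of two $N\approx|\log\delta|$ with $h_{N-1}\le\delta$. Then
\[
\E\max_{A_\delta}|\xi-\xi_{N-1}|\lesssim\delta\,(\#A_\delta)^{1/q}\lesssim1,\qquad\E\max_{A_\delta}|\xi_0-\xi(o)|\lesssim1 .
\]
Summing \eqref{block} over $n=1,2,4,\dots,N/2$ gives $S(A_\delta)\lesssim N^\alpha$. Also $H(\pi_\delta)\lesssim S(A_\delta)$, by Lemmas \ref{red} and \ref{dual}.

For (b), let $\beta>q\alpha=q-k/q$. Restrict the process to a finite set $A$, extend it and mollify it. Then $\E\Psi(|\nabla\xi(z)|)\lesssim1$. In \eqref{block} take $\Theta=2^{n/2}$ and $g=|\nabla\xi|\mathbf 1_{\{|\nabla\xi|>\Theta\}}$, so that $\gamma\lesssim n^{-\beta/q}$. Summing over $n=N,2N,4N,\dots$ gives
\[
\E\max_A|\xi-\xi_{N-1}|\le\eps_N,
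\]
where $\eps_N\to0$ independently of $A$ and of the mollification.

For each pair of boxes of level $N-1$ choose, if possible, a point of $A$ in each box so that the two points are at distance at most $\delta$. Comparing with these pairs, we get
\[
\E\max\{|\xi(x)-\xi(y)|:\ x,y\in A,\ |x-y|\le\delta\}\le4\eps_N+C_N\delta ,
\]
with $C_N$ independent of $A$. So the process is almost surely uniformly continuous on a countable dense subset of $K$. Since it is continuous in probability, its continuous extension is a modification.

\emph{Lower bounds.} For (a), take $n\approx|\log\delta|$ with $4^n\delta\le1$. Let $\omega$ be the point of Lemma \ref{test}, and let $\omega'$ be a nearest point of $A_\delta$. The law $\nu'$ of $\omega'$ satisfies $\nu'\lesssim\nu_\delta$. By Lemma \ref{test}, $\E[\zeta_n(\omega')-\zeta_n(o)]\gtrsim n^\alpha$ for small $\delta$. Lemma \ref{dual} gives $H(o,\nu_\delta)\gtrsim H(o,\nu')\gtrsim n^\alpha$. Since $o$ was arbitrary, Lemma \ref{red} completes the proof of (a).

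For (b), it suffices to take $\beta=q\alpha$. For a rapidly increasing sequence $(n_i)$ put
\[
\zeta=\sum_{i\ge1}\frac{\zeta_{n_i}}{i\,n_i^\alpha},
\]
where all the terms are built from the same $\omega$. At a fixed point, almost surely only finitely many terms are nonzero. Fix $x\ne y$, and let $\Delta_i$ be the absolute difference quotient of the $i$-th term. By Lemma \ref{test},
\[
\Delta_i\le L_i:=C4^{n_i},\qquad\PP(\Delta_i\ne0)\lesssim n_i2^{-n_i},\qquad\E\Psi(\Delta_i)\lesssim n_i^\beta\,\E\Delta_i^q\lesssim i^{-q}.
\]
Considering the last index $i$ with $\Delta_i\ne0$, we find
\[
\E\Psi\Big(\sum_i\Delta_i\Big)\lesssim\sum_ii^{-q}+\sum_in_i2^{-n_i}\Psi(L_1+\dots+L_{i-1}).
\]
The right side does not depend on $x,y$, and it is finite if $n_i$ grows fast enough. So a positive multiple of $\zeta$ satisfies the increment condition.

The terms of $\zeta$ are continuous and nonnegative. Hence the supremum of $\zeta$ over a countable dense subset of $K$ is at least
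\[
V_N=\sum_{i\le N}\frac{\zeta_{n_i}(\omega)}{i\,n_i^\alpha}
\]
for every $N\ge2$. We have $V_N\lesssim\log N$ and $\E V_N\gtrsim\log N$. So there is $c>0$ with $\PP(V_N\ge c\log N)\ge c$ for all $N$. The supremum is therefore infinite with probability at least $c$.
\end{proof}

\begin{remark}
For the cube $[0,1]^d$, $d\ge2$, we have $k=q=d$, and (b) is the familiar condition $\beta>d-1$ for the embedding of an Orlicz--Sobolev space into the continuous functions. For the product of an interval and the ternary Cantor set, $k=1$ and the condition is $\beta>q-1/q$.
\end{remark}

\begin{remark}
The Sierpi\'nski gasket and carpet have $k=0$, because every neighbourhood of one of their points contains a whole bounded component of the complement. For these sets the condition in (b) is $\beta>q$. By Lemma \ref{struct} their cylinder dimension is smaller than their Hausdorff dimension. So, by Theorem \ref{main}, the convexification is accurate up to a constant for all product plans on them at the critical exponent, and also in an interval of exponents below it.
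\end{remark}

\end{document}
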